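# Long Shots and Participation Incentives in Randomized Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized voting rule satisfies very strong participation if voting never hurts an agent and strictly helps her whenever she can be helped at all. We ask for which complete refinements of stochastic dominance this property can be combined with efficiency by anonymous and neutral rules, for all numbers of agents and alternatives and with ties allowed. We show that the refinement must *accept long shots*: an agent must be willing to trade a middle-ranked alternative for some gamble in which her worst outcome is arbitrarily many times more likely than an improvement. The condition is also sufficient within a class of smooth concave, possibly lexicographic, refinements that contains all complete and transitive refinements satisfying independence. In particular, the properties are incompatible for expected utility and for upward lexicographic preferences. For downward lexicographic preferences they are satisfied by a polynomial-time rule, which answers a question of Aziz (2016). For refinements represented by continuous utility functions, the conflict disappears once either anonymity or neutrality is dropped.

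## 1. Introduction

A social decision scheme (SDS) maps the agents' rankings of alternatives to a lottery. Since probabilities can be adjusted by small amounts, an SDS can reward every agent who votes. Brandl, Brandt, and Hofbauer [7] call this *very strong participation*. One would like to offer such a reward without giving up *efficiency*.

Both properties depend on the *lottery extension* by which agents compare lotteries. Aziz [2] studied participation for arbitrary complete refinements $\mathcal E$ of stochastic dominance (SD), with the downward lexicographic extension (DL) as the leading example. He asked whether some SDS satisfies DL-efficiency and very strong DL-participation.

His framework suggests a more basic question. Passing from SD to a refinement makes very strong participation easier to satisfy and efficiency harder. *For which complete refinements can both be achieved?* We call $\mathcal E$ *admissible* if, for every finite set of alternatives, some anonymous and neutral SDS on weak preferences satisfies $\mathcal E$-efficiency and very strong $\mathcal E$-participation.

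The answer depends on one feature of the agents' attitude to risk. Suppose that an agent ranks $a$ above $b$ above $c$ and holds $b$ for sure. She is offered a gamble that moves probability $x>0$ to $a$ and probability $Kx$ to $c$. She *accepts long shots* if, for every $K$, she accepts the gamble for some $x$. This condition is always necessary for admissibility. It is sufficient for the smooth concave extensions that we call *regular* (Section 3).

| | DL | UL | EU | PC | Best of two |
|---|:-:|:-:|:-:|:-:|:-:|
| Accepts long shots | + | − | − | − | + |
| Admissible | ⊕ | ⊖ | ⊖ | − | ⊕ |

*Table 1: Five complete refinements of SD: downward lexicographic, upward lexicographic, expected utility, pairwise comparison, and expected utility of the better of two independent draws. Circles mark new results. The result for PC is due to [9].*

**Contributions.** Let $\mathcal E$ be a complete refinement of SD.

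- If $\mathcal E$ is admissible, it accepts long shots (Theorem 1). If it is admissible and represented by continuous utility functions, these are quasi-concave (Theorem 2).
- Our main result is that a regular $\mathcal E$ is admissible if and only if it accepts long shots (Theorem 4).
- A transitive $\mathcal E$ satisfying independence is admissible if and only if it gives absolute priority to the probability of the top class. DL is the only such extension that ignores unused classes (Corollary 1). We also determine the admissible rank-dependent extensions whose weighting function is twice continuously differentiable on $(0,1)$ (Corollary 2).
- For DL, we give a scheme whose outcome is rational and exactly computable in polynomial time (Theorem 3).
- If $\mathcal E$ is represented by continuous utility functions, then $\mathcal E$-efficiency and very strong $\mathcal E$-participation are achieved by some anonymous SDS, and also by some neutral SDS (Theorem 5).

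## 2. Related Work

Brandl et al. [7] proved that random serial dictatorship satisfies very strong SD-participation. The maximal recursive rule [2] and the rank maximal equal contribution rule [4] do so in polynomial time. These three rules are ex post efficient, but they are not SD-efficient and hence not efficient for any refinement of SD. Egalitarian simultaneous reservation [5] is DL-efficient but violates very strong DL-participation [2]. The compatibility question for SD itself, posed in [7], concerns an incomplete extension and is not our subject.

The closest positive result is for dichotomous preferences, where all refinements of SD coincide. There, Aziz, Bogomolnaia, and Moulin [3] showed that the Nash product rule is efficient and satisfies very strong participation, and they noted that other additive welfare functions work as well. Our rule for DL builds directly on their idea. Nash product maximizers can be irrational [1], so we replace the logarithm by a piecewise quadratic function. Our construction for general regular extensions requires a different argument.

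The closest negative result is due to Brandt, Lederer, and Suksompong [9]. They showed that PC is not admissible, even with strict preferences and four alternatives. Theorem 1 covers every complete refinement that fails to accept long shots, but its profiles contain ties. As in [9], we use symmetry and efficiency to force a compromise alternative. For linear utilities, Brandl et al. [6] showed that efficiency conflicts with a quantitative contribution incentive, which demands more than a strict gain.

The observation that welfare maximizers give weak participation incentives is developed in [8]. The extensions DL and UL are studied by Cho [10], and rank-dependent utility goes back to Quiggin [14]. Accepting long shots is reminiscent of the overweighting of small probabilities in prospect theory [12].

## 3. Preliminaries

Let $A$ be a finite set of alternatives and $\Delta(A)$ the set of lotteries over $A$. We identify each alternative with the lottery that selects it for sure, and write $p(B)=\sum_{a\in B}p(a)$.

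A *profile* $R$ assigns a weak order on $A$ to each agent in a finite nonempty set $N\subset\mathbb N$, with $n=|N|$. We list the equivalence classes of agent $i$ from best to worst as $i: E_i^1,\dots,E_i^{k_i}$. An SDS $f$ on $A$ maps every profile to a lottery. It is *anonymous* if renaming agents does not change the outcome. It is *neutral* if permuting the alternatives permutes the outcome accordingly.

Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. A lottery $p$ gives agent $i$ the *class vector*
$$y_i(p)=\big(p(E_i^1),\dots,p(E_i^{k_i})\big).$$
A *lottery extension* $\mathcal E$ specifies a relation $\succsim^{\mathcal E}$ on each $\Delta_k$, with strict part $\succ^{\mathcal E}$. We write $p\succsim_i^{\mathcal E}q$ if $y_i(p)\succsim^{\mathcal E}y_i(q)$. The following extensions will be used.

- **SD:** $y\succsim z$ if $y_1+\dots+y_h\ge z_1+\dots+z_h$ for all $h$.
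- **DL:** $y\succsim z$ if $y=z$, or if $y_h>z_h$ at the first index where they differ.
- **UL:** $y\succsim z$ if $y=z$, or if $y_h<z_h$ at the last index where they differ.
- **PC:** $y\succsim z$ if $\sum_{h<j}y_hz_j\ge\sum_{h<j}z_hy_j$.
- **Rank-dependent extensions** compare the values of
$$U(y)=\sum_{h=1}^{k-1}d_{k,h}\,w(y_1+\dots+y_h).$$
Here all $d_{k,h}$ are positive, and the *weighting function* $w$ is a continuous increasing bijection of $[0,1]$. Expected utility (EU) is the case $w(x)=x$. "Best of two" is the case $w(x)=1-(1-x)^2$.

An extension is *complete* if any two vectors in $\Delta_k$ are comparable. It *refines* SD if it preserves all weak and all strict SD comparisons. Apart from SD itself, all the extensions above are complete refinements of SD.

A function on a simplex is *face-differentiable* at a point if its restriction to the smallest face containing the point is differentiable there. This permits infinite slopes at the boundary, as for $\sqrt{y_1}$.

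An extension is *regular* if, for each $k\ge2$, there are finitely many continuous concave functions $V^1,V^2,\dots$ on $\Delta_k$ such that:

1. vectors $y$ are compared lexicographically by $(V^1(y),V^2(y),\dots)$;
2. $V^1$ is face-differentiable everywhere, and its maximizers form a proper face of $\Delta_k$.

We suppress the dependence of these functions on $k$. Both DL and UL are regular. So is every refinement of SD represented by a continuous, concave, face-differentiable utility function on each $\Delta_k$, because the only maximizer is then $e_1$.

**Efficiency.** A lottery $q$ *$\mathcal E$-dominates* $p$ if $q\succsim_i^{\mathcal E}p$ for all agents $i$, with a strict preference for at least one. An SDS is *$\mathcal E$-efficient* if its outcome is never $\mathcal E$-dominated.

## 4. Participation

From now on, $\mathcal E$ is a complete refinement of SD. Let $R_{-i}$ be the profile $R$ without agent $i$.

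An SDS $f$ satisfies *very strong $\mathcal E$-participation* [7] if $f(R)\succsim_i^{\mathcal E}f(R_{-i})$ for all profiles with at least two agents and all $i\in N$, and this preference is strict whenever $i$ strictly prefers some lottery to $f(R_{-i})$. Since $\mathcal E$ refines SD, strictness is required exactly when $f(R_{-i})(E_i^1)<1$.

Let $1<\ell<k$ and let $K$ be a positive integer. A vector $y\in\Delta_k$ is a *$K$-gamble against $\ell$* if
$$y_k\ \ge\ K(y_1+\dots+y_{\ell-1})\ >\ 0.$$
We say that $\mathcal E$ *accepts long shots* if, for all such $k,\ell,K$, some $K$-gamble $y$ against $\ell$ satisfies $y\succsim^{\mathcal E}e_\ell$.

A $K$-gamble with $y_1+\dots+y_{\ell-1}=x$ is weakly SD-dominated by the $K$-gamble
$$g(x)=x\,e_1+\big(1-(K+1)x\big)e_\ell+Kx\,e_k.\tag{1}$$
For transitive extensions, it therefore suffices to consider gambles of this form.

**Theorem 1.** *Every admissible complete refinement of SD accepts long shots.*

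*Proof.* Suppose that the condition fails for $k,\ell,K$. By completeness, $e_\ell\succ^{\mathcal E}y$ for every $K$-gamble $y$ against $\ell$.

Take the alternatives $b$, $c^{\ell+1},\dots,c^{k-1}$, and $a_j^h$ for $1\le j\le K+2$ and $1\le h<\ell$. Agent $j\in\{1,\dots,K+2\}$ has the following $k$ classes:
$$j:\quad a_j^1,\ \dots,\ a_j^{\ell-1},\ b,\ c^{\ell+1},\ \dots,\ c^{k-1},\ \{a_{j'}^h: j'\ne j,\ h<\ell\}.$$
Let $f$ be anonymous, neutral, and $\mathcal E$-efficient. Let $p$ be its outcome when agents $1,\dots,s$ vote, where $s\in\{K+1,K+2\}$. We claim that $p=b$.

The profile is unchanged when the same permutation of $\{1,\dots,s\}$ is applied to the agents and to the subscripts. Hence $x=\sum_hp(a_j^h)$ is the same for all $j\le s$.

If $x>0$, each voter has probability $x$ above $b$ and at least $(s-1)x\ge Kx$ on her last class. She faces a $K$-gamble and strictly prefers $b$. If $x=0$ and $p\ne b$, each voter strictly SD-prefers $b$. Efficiency thus gives $p=b$.

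So agent $K+2$ does not change the outcome by voting, although $b$ is not in her top class. ∎

**Example 1.** For UL we may take $k=3$, $\ell=2$, and $K=1$:
$$1: a_1,b,\{a_2,a_3\}\qquad 2: a_2,b,\{a_1,a_3\}\qquad 3: a_3,b,\{a_1,a_2\}.$$
Thus three agents and four alternatives already rule out UL.

The converse of Theorem 1 will assume concavity. The next theorem shows that, for continuous utilities, the ordinal counterpart of this assumption is forced.

**Theorem 2.** *Suppose that $\mathcal E$ is represented on $\Delta_k$ by a continuous function $U$. If for every $A$ there is an anonymous, neutral, and $\mathcal E$-efficient SDS, then $U$ is quasi-concave.*

*Proof.* Suppose that $v=\theta y+(1-\theta)z$ with $0<\theta<1$ and $U(v)<\min\{U(y),U(z)\}$. By continuity, we may assume that $\theta,y,z$ are rational and that $y,z$ have positive coordinates. Choose $n$ so that $n\theta$ and all $nv_h$ are integers.

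Let $A$ consist of the vectors $a\in\{1,\dots,k\}^n$ in which each $h$ occurs exactly $nv_h$ times. Agent $i$ puts $a$ in her class number $a_i$. Permutations of the coordinates act transitively on $A$, so anonymity and neutrality force the uniform lottery. This gives every agent the class vector $v$.

Consider the $n\times k$ matrix with $n\theta$ rows equal to $y$ and all other rows equal to $z$. Its row sums are $1$ and its column sums are $nv_h$. Splitting column $h$ into $nv_h$ equal columns gives a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, this is a convex combination of permutation matrices.

After the columns are merged again, each permutation matrix describes an element of $A$. Hence some lottery gives every agent $y$ or $z$, and it dominates the uniform lottery. ∎

Our positive results use the following lemma. Its first assertion is the usual argument for welfare maximizers (see [8]).

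**Lemma 1.** *Let $\Phi,v:\Delta(A)\to\mathbb R\cup\{-\infty\}$. Let $p$ maximize $\Phi$ and let $p'$ maximize $\Phi+v$, with both maxima finite. Then $v(p')\ge v(p)$. In case of equality:*

*(i) $p$ also maximizes $\Phi+v$;*

*(ii) if $v$ is concave and $\Phi,v$ are face-differentiable at $p$, then $p$ maximizes $v$ on $\Delta(\operatorname{supp}p)$.*

*Proof.* The inequality and (i) follow from
$$\Phi(p)+v(p')\ge\Phi(p')+v(p')\ge\Phi(p)+v(p).$$
For (ii), note that $p$ lies in the relative interior of $\Delta(\operatorname{supp}p)$. The gradients of $\Phi$ and $\Phi+v$ along this face both vanish at $p$. Hence so does that of the concave function $v$. ∎

## 5. Social Decision Schemes

We define two schemes. The first is designed for DL. The second works for every regular extension that accepts long shots, and serves only to prove existence.

### 5.1. The Lexicographic Quasi-Nash Rule

Let $\psi:(0,1]\to\mathbb R$ interpolate $1/x$ linearly between the points $1,\frac12,\frac14,\dots$. On $[2^{-j-1},2^{-j}]$ we have $\psi(x)=2^j(3-2^{j+1}x)$. Writing $s=2^jx\in[\frac12,1]$ gives $x\psi(x)=s(3-2s)$, so
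$$1\le x\psi(x)\le\tfrac98.\tag{2}$$
Put $\varphi(x)=-\int_x^1\psi$, so that $\varphi(0)=-\infty$. On $(0,1]$, the function $\varphi$ is differentiable, strictly increasing, and strictly concave.

The *lexicographic quasi-Nash rule* (LQN) has three steps.

1. Keep the lotteries that maximize $\sum_i\varphi(p(E_i^1))$.
2. For $h=2,\dots,|A|$ in turn, keep the remaining lotteries that maximize $\sum_ip(E_i^h)$, where $E_i^h=\emptyset$ for $h>k_i$.
3. Return the remaining lottery of minimum Euclidean norm.

The remaining set is always nonempty, compact, and convex, so the outcome is unique.

### 5.2. The Barrier Rule

In this subsection, $\mathcal E$ is regular and accepts long shots. Write $U=V^1$. Since $\mathcal E$ refines SD, the function $U$ is weakly increasing with respect to SD.

By Lemma 1, a smooth concave welfare maximizer strictly rewards an agent unless no shift within the current support raises her utility. Long shots allow all such agents who are not fully satisfied to be helped simultaneously. We enforce this help by a small logarithmic barrier. The difficulty is that the barrier depends on the profile, so its strength must be coordinated across profiles.

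**Lemma 2.** *Let $k\ge2$.*

*(i) The only maximizer of $U$ on $\Delta_k$ is $e_1$.*

*(ii) For every $\ell>1$ and every $z\in\Delta_k$ with $z_1>0$, there is $\kappa\in(0,1)$ with $U((1-\kappa)e_\ell+\kappa z)>U(e_\ell)$.*

*Proof.* (i) The face of maximizers contains $e_1$. Being proper, it does not contain $e_k$. If it has another vertex, then by monotonicity it contains $e_2$, and so $k\ge3$. An accepted $1$-gamble $y$ against $2$ then belongs to the face. This is impossible because $y_k>0$.

(ii) If $\ell=k$, then for any $\kappa$ the vector in question SD-dominates $(1-\kappa z_1)e_k+\kappa z_1e_1$. The claim follows from (i) and concavity.

If $\ell<k$, choose $K>1/z_1$ and a gamble $g=g(x)$ as in (1) with $U(g)\ge U(e_\ell)$. Put
$$\kappa=Kx,\qquad \mu=\kappa(z_1-1/K),\qquad g'=(1-\mu)g+\mu e_1.$$
Then $0<\kappa<1$ and $0<\mu<z_1$. By (i) and concavity, $U(g')>U(e_\ell)$. The vector $g'$ is supported on $\{1,\ell,k\}$, with $g'_1\le\kappa z_1$ and $g'_k\ge\kappa(1-z_1)$. Hence $(1-\kappa)e_\ell+\kappa z\succsim^{SD}g'$. ∎

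Fix $A$. A *type* is a weak order on $A$ with at least two classes. There are finitely many types. For a type $t$, define
$$u_t(p)=-\big(U(e_1)-U(y_t(p))\big)^2.$$
The expression being squared is nonnegative and convex in $p$. Together with regularity and Lemma 2(i), this gives the following properties.

- **(P1)** $u_t$ is continuous, concave, and face-differentiable. It is a strictly increasing function of $U(y_t(p))$.
- **(P2)** $u_t(p)\le0$, with equality exactly when $p(E_t^1)=1$.
- **(P3)** If $u_t(p)\ne u_t(q)$, then $u_t(\frac{p+q}2)>\frac12(u_t(p)+u_t(q))$.
- **(P4)** If $u_t(p)=0$, then $u_t((1-\lambda)p+\lambda q)\ge\lambda^2u_t(q)$ for $\lambda\in[0,1]$.

Face-differentiability holds because $y_t$ maps the relative interior of each face of $\Delta(A)$ linearly into the relative interior of a face of $\Delta_k$.

Type $t$ is *stuck* at $p$ if $u_t(p)<0$ and $p$ maximizes $u_t$ on $\Delta(\operatorname{supp}p)$. By SD-monotonicity, this means that
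$$u_t(p)=\max_{a\in\operatorname{supp}p}u_t(a)<0.$$
Let $Z_t$ be the set of lotteries at which $t$ is stuck, and let $\nu$ be the uniform lottery.

**Lemma 3.** *The set $Z_t$ is closed, and $u_t$ takes finitely many values on it. If $p\in Z_t$, then $u_t((1-\lambda)p+\lambda\nu)>u_t(p)$ for all sufficiently small $\lambda>0$.*

*Proof.* The set $Z_t$ is the union of the closed sets
$$\{p: u_t(p)=c,\ \text{and } u_t(a)\le c\text{ for all }a\in\operatorname{supp}p\},$$
where $c$ ranges over the negative values of $u_t$ on $A$. This proves the first assertion.

Let $p\in Z_t$ and choose $a\in\operatorname{supp}p$ with $u_t(a)=u_t(p)$. By Lemma 2(ii), some $q=(1-\kappa)a+\kappa\nu$ has $\delta=u_t(q)-u_t(p)>0$. For small $\lambda$ and $\mu=\lambda/\kappa$,
$$(1-\lambda)p+\lambda\nu=\mu q+(1-\mu)p_\lambda,\qquad\text{where}\quad p_\lambda=p+\frac{\mu-\lambda}{1-\mu}(p-a).$$
The point $p_\lambda$ lies in $\Delta(\operatorname{supp}p)$ at distance $O(\lambda)$ from $p$. The gradient of $u_t$ along this face vanishes at $p$, so $u_t(p_\lambda)=u_t(p)-o(\lambda)$. By concavity,
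$$u_t((1-\lambda)p+\lambda\nu)\ge u_t(p)+\lambda\delta/\kappa-o(\lambda).\qquad∎$$

For a set $T$ of types, let $W_T=\sum_{t\in T}u_t$, and let $M_T$ be its compact convex set of maximizers. In particular, $M_\emptyset=\Delta(A)$. By (P3), each $u_t$ with $t\in T$ is constant on $M_T$. Call its value $c_t(T)$. Define
$$T^\circ=\{t\in T:c_t(T)<0\},\qquad D(T)=\{t\in T: Z_t\cap M_T\ne\emptyset\},$$
and the *barrier*
$$B_T(p)=\sum_{t\in D(T)}\log\big(u_t(p)-c_t(T)\big).$$
The logarithm of a nonpositive number is $-\infty$, and an empty sum is $0$.

**Lemma 4.** *Let $T$ be a set of types.*

*(i) $M_T\subseteq M_{T^\circ}$. In particular, $c_t(T^\circ)=c_t(T)$ for $t\in T^\circ$.*

*(ii) Every point of $M_T$ is a limit of points at which $B_T$ is finite.*

*Proof.* (i) Suppose that $p\in M_T$ and $W_{T^\circ}(q)>W_{T^\circ}(p)$. Move from $p$ to $(1-\lambda)p+\lambda q$. By concavity, $W_{T^\circ}$ gains at least a fixed positive multiple of $\lambda$. By (P4), the other types in $T$ lose $O(\lambda^2)$. For small $\lambda$, this contradicts $p\in M_T$.

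(ii) We may assume that $d=|D(T)|>0$. For each $t\in D(T)$ choose $p_t\in Z_t\cap M_T$. Let $\bar p$ be the average of these points, and let $q=(1-\lambda)\bar p+\lambda\nu$.

Fix $t\in D(T)$ and put $\lambda'=d\lambda/(1-\lambda+d\lambda)$. Then $q$ is a convex combination of points of $M_T$ and, with positive weight, the point $(1-\lambda')p_t+\lambda'\nu$. By Lemma 3 and concavity, $u_t(q)>c_t(T)$ for all small $\lambda>0$.

So $B_T(q)$ is finite for some $\lambda$. By concavity, $B_T$ is then finite on the segment $(p,q]$ for every $p\in M_T$. ∎

Given a profile $R$, discard the agents who are indifferent between all alternatives. Let $T$ be the set of types that occur, and let $n_t\ge1$ be the number of agents of type $t$. For $\varepsilon>0$, put
$$\Phi_R^\varepsilon=\sum_{t\in T}\Big(1+\varepsilon-\frac{\varepsilon}{n_t}\Big)u_t+\varepsilon B_{T^\circ}.$$
This function is concave and upper semicontinuous, and its maximum is finite by Lemma 4.

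Let $X(T,\varepsilon)$ be the set of lotteries that maximize $\Phi_R^\varepsilon$ for at least one profile $R$ with type set $T$. All the weights lie in $[1,1+\varepsilon)$, which makes the next lemma uniform in the number of agents.

**Lemma 5.** *Let $T$ be a set of types.*

*(i) Every neighbourhood of $M_T$ contains $X(T,\varepsilon)$ for all sufficiently small $\varepsilon$.*

*(ii) For every $\varepsilon>0$ there is $\eta>0$ such that $u_t\ge c_t(T)+\eta$ on $X(T,\varepsilon)$ for all $t\in D(T^\circ)$.*

*(iii) For all sufficiently small $\varepsilon$, no type in $T$ is stuck at a point of $X(T,\varepsilon)$.*

*Proof.* Write $B=B_{T^\circ}$ and $C=\max|W_T|$. For $p\in X(T,\varepsilon)$ and any $q$ with $B(q)$ finite, the bounds on the weights give
$$W_T(p)+\varepsilon B(p)\ \ge\ W_T(q)+\varepsilon B(q)-\varepsilon C.\tag{3}$$
Note also that each logarithm in $B$ is bounded above.

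(i) By Lemma 4, we can choose $q$ with $W_T(q)$ arbitrarily close to $\max W_T$. So (3) implies that $\inf_{X(T,\varepsilon)}W_T$ tends to $\max W_T$ as $\varepsilon\to0$. The claim follows by compactness.

(ii) For fixed $\varepsilon$ and $q$, inequality (3) bounds $B$ from below on $X(T,\varepsilon)$. Hence each of its logarithms is bounded below there.

(iii) Suppose first that $t\in T\setminus D(T^\circ)$. Then the closed set $Z_t$ is disjoint from $M_T$. Indeed, either $t\notin T^\circ$ and $u_t=0$ on $M_T$, or $Z_t$ is disjoint from $M_{T^\circ}\supseteq M_T$. Now apply (i).

Suppose next that $t\in D(T^\circ)$. By (i) and (ii), the values of $u_t$ on $X(T,\varepsilon)$ exceed $c_t(T)$ and tend to it uniformly as $\varepsilon\to0$. They therefore eventually avoid the finite set $u_t(Z_t)$. ∎

We now choose the parameters. There are only finitely many sets of types. By Lemma 5(i) and (iii), there is thus $\bar\varepsilon>0$ such that the following hold for all $T$ and all $\varepsilon,\varepsilon'\in(0,\bar\varepsilon]$.

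- **(C1)** No type in $T$ is stuck at a point of $X(T,\varepsilon)$.
- **(C2)** If $t\notin T$ and $c_t(T\cup\{t\})>\max_{M_T}u_t$, then $u_t(p')>u_t(p)$ for all $p\in X(T,\varepsilon)$ and $p'\in X(T\cup\{t\},\varepsilon')$.

Let $\tau$ be the number of types and put $\varepsilon_\tau=\bar\varepsilon$. For $j=\tau-1,\dots,0$ in turn, first choose $\eta_{j+1}>0$ by Lemma 5(ii), and then $\varepsilon_j\in(0,\bar\varepsilon]$ by Lemma 5(i), so that the following hold for all $T$.

- **(C3)** $u_t\ge c_t(T)+\eta_{j+1}$ on $X(T,\varepsilon_{j+1})$ for all $t\in D(T^\circ)$.
- **(C4)** $u_t<\max_{M_T}u_t+\eta_{j+1}$ on $X(T,\varepsilon_j)$ for all types $t$.

For a profile $R$ with type set $T$, let $\Phi_R=\Phi_R^{\varepsilon_j}$ with $j=|T^\circ|$. The *barrier rule* has three steps.

1. Keep the lotteries that maximize $\Phi_R$.
2. For $h=2,3,\dots$ in turn, keep the remaining lotteries that maximize $\sum_iV^h(y_i(p))$. Shorter lists of functions $V^h$ are padded with zeros.
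3. Return the remaining lottery of minimum Euclidean norm.

Again, the remaining set is always nonempty, compact, and convex.

## 6. Participation Incentives of the Schemes

We begin with the question from [2].

**Theorem 3.** *LQN is anonymous, neutral, and DL-efficient, and satisfies very strong DL-participation. Its outcome $p$ is rational and exactly computable in polynomial time. Moreover, every $S\subseteq N$ satisfies*
$$p\Big(\bigcup_{i\in S}E_i^1\Big)\ge\frac{8|S|}{9n}.$$

*Proof.* Anonymity and neutrality follow from the definition.

Suppose that $q$ DL-dominates $p$. Let $h$ be the first index such that $q(E_i^h)\ne p(E_i^h)$ for some $i$. Then $q(E_i^h)\ge p(E_i^h)$ for all $i$, with one strict inequality. So $q$ ties with $p$ on the first $h-1$ objectives and beats it on the next, a contradiction.

For participation, let $q$ be the outcome without agent $i$, and apply Lemma 1 with $v(r)=\varphi(r(E_i^1))$. This gives $p(E_i^1)\ge q(E_i^1)$. In case of equality, $q(E_i^1)>0$ and $q$ maximizes $v$ on $\Delta(\operatorname{supp}q)$. That face contains a top alternative of $i$, so $q(E_i^1)=p(E_i^1)=1$.

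Next, put $x_i=p(E_i^1)$. The derivative of the first objective at $p$ in the direction of any alternative $a$ is nonpositive. By (2),
$$\sum_{i:\,a\in E_i^1}\psi(x_i)\le\sum_{i\in N}x_i\psi(x_i)\le\frac{9n}8.$$
Multiplying by $p(a)$ and summing over $a\in\bigcup_{i\in S}E_i^1$ gives
$$|S|\le\sum_{i\in S}x_i\psi(x_i)\le\frac{9n}{8}\,p\Big(\bigcup_{i\in S}E_i^1\Big).$$

In particular, $x_i\ge2^{-L}$ for $L=\lceil\log_2(2n)\rceil$. Consider the program
$$\text{maximize }\sum_{i\in N}\sum_{j=0}^{L-1}\big(2^{j+1}z_{ij}-4^jz_{ij}^2\big)$$
subject to
$$r\in\Delta(A),\qquad 0\le z_{ij}\le2^{-j-1},\qquad r(E_i^1)=2^{-L}+\sum_{j=0}^{L-1}z_{ij}.$$
Each summand is the integral of $\psi$ over $[2^{-j-1},2^{-j-1}+z_{ij}]$. Since $\psi$ decreases, for fixed $r$ it is optimal to fill these intervals from left to right. The objective then equals $\sum_i\varphi(r(E_i^1))-n\varphi(2^{-L})$. So the program yields the numbers $x_i$, which are unique by strict concavity.

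A convex quadratic function with rational coefficients has a rational minimizer over any nonempty rational polytope, and one can be found in polynomial time [13]. We thus obtain the polytope
$$P=\{r\in\Delta(A):r(E_i^1)=x_i\text{ for all }i\}$$
left by Step 1. Step 2 consists of linear programs over successive faces of $P$. Their optimal values are attained at vertices of $P$, so they have polynomial bit length. Step 3 is one more convex quadratic program. ∎

We now prove the main result.

**Theorem 4.** *A regular refinement of SD is admissible if and only if it accepts long shots.*

*Proof.* Necessity is Theorem 1. For sufficiency, fix $A$ and let $f$ be the barrier rule. The parameter $\varepsilon_j$ used at a profile depends only on the number $j=|T^\circ|$. All other ingredients commute with renaming agents and alternatives. Hence $f$ is anonymous and neutral.

*Efficiency.* Suppose that $q$ $\mathcal E$-dominates $p=f(R)$. Then $u_t(q)\ge u_t(p)$ for every type $t$ in $R$. Where finite, $\Phi_R$ is strictly increasing in each of these utilities. So all these inequalities are equalities, and $q$ survives Step 1.

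Let $h\ge2$ be the first index at which some agent's value of $V^h$ differs between $p$ and $q$. Every agent's value of $V^h$ is at least as high at $q$ as at $p$, and one is higher. This contradicts Step 2.

*Participation.* There is nothing to prove for a completely indifferent agent. Let $R'$ arise from $R$ by adding an agent of type $t$. Let $T$ and $T'=T\cup\{t\}$ be the type sets, and put $p=f(R)$ and $p'=f(R')$. By (P1) and (P2), it suffices to prove that
$$u_t(p')>u_t(p)\qquad\text{or}\qquad u_t(p')=u_t(p)=0.\tag{4}$$

Suppose for the moment that $t\notin T$, and let $p^*$ maximize $u_t$ on $M_T$. Lemma 1, applied to $W_T$ and $u_t$, gives $c_t(T')\ge u_t(p^*)$. In case of equality, $p^*$ belongs to $M_T\cap M_{T'}$ and maximizes $u_t$ on $\Delta(\operatorname{supp}p^*)$. In that case $c_s(T')=c_s(T)$ for all $s\in T$. The following three cases are therefore exhaustive.

*Case 1: $t\notin T$ and $c_t(T')>u_t(p^*)$.* Then (4) follows from (C2).

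*Case 2: $t\notin T$ and $c_t(T')=u_t(p^*)<0$.* Then $(T')^\circ=T^\circ\cup\{t\}$. Type $t$ is stuck at $p^*\in M_{T'}\subseteq M_{(T')^\circ}$, so $t\in D((T')^\circ)$. With $j=|T^\circ|$, we have $p\in X(T,\varepsilon_j)$ and $p'\in X(T',\varepsilon_{j+1})$. By (C3) and (C4),
$$u_t(p')\ \ge\ c_t(T')+\eta_{j+1}\ =\ \max_{M_T}u_t+\eta_{j+1}\ >\ u_t(p).$$

*Case 3: either $t\in T$, or $t\notin T$ and $c_t(T')=u_t(p^*)=0$.* Then $(T')^\circ=T^\circ$, so the two profiles use the same parameter and the same barrier. Consequently $\Phi_{R'}=\Phi_R+\alpha u_t$ for some $\alpha>0$. The function $\Phi_R$ is finite at $p$ and hence face-differentiable there.

Lemma 1 gives $u_t(p')\ge u_t(p)$. In case of equality, $p$ maximizes $\Phi_{R'}$ and also maximizes $u_t$ on $\Delta(\operatorname{supp}p)$. By (C1) for $T'$, type $t$ is not stuck at $p$. Therefore $u_t(p)=0$, and (4) holds. ∎

We apply the theorem to two classical families. An extension satisfies *independence* if, for all $y,z,r\in\Delta_k$ and $\lambda\in(0,1]$,
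$$y\succsim^{\mathcal E}z\iff\lambda y+(1-\lambda)r\succsim^{\mathcal E}\lambda z+(1-\lambda)r.$$
It *ignores unused classes* if deleting a coordinate on which two vectors both vanish does not affect their comparison. The extensions SD, DL, UL, and PC all ignore unused classes.

**Corollary 1.** *Let $\mathcal E$ be a complete and transitive refinement of SD that satisfies independence.*

*(i) $\mathcal E$ is admissible if and only if $y_1>z_1$ always implies $y\succ^{\mathcal E}z$.*

*(ii) If $\mathcal E$ ignores unused classes, then it is admissible if and only if it is DL.*

*Proof.* By Hausner's theorem [11], a complete, transitive, and independent relation on $\Delta_k$ is represented lexicographically by finitely many linear functions. After constant functions are removed, the maximizers of the first one form a proper face. So $\mathcal E$ is regular.

(i) If the condition holds, the gamble $(e_1+Ke_k)/(K+1)$ is preferred to every $e_\ell$ with $\ell>1$, and Theorem 4 applies.

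Conversely, let $\mathcal E$ be admissible. The condition is automatic for $k\le2$. For $k\ge3$, write $V^1(y)=\sum_h\gamma_hy_h$, where $\gamma_1\ge\dots\ge\gamma_k$ and $\gamma_1>\gamma_k$. An accepted $K$-gamble of the form (1) against $2$ gives
$$\gamma_1-\gamma_2\ge K(\gamma_2-\gamma_k).$$
As this holds for all $K$, we have $\gamma_2=\dots=\gamma_k$. Hence $V^1$ is a strictly increasing function of $y_1$.

(ii) DL is admissible by (i). Conversely, let $\mathcal E$ be admissible, and let $y_h>z_h$ at the first index where $y$ and $z$ differ. By independence, we may subtract the coordinatewise minimum from both vectors and renormalize. Both vectors then vanish before coordinate $h$. Deleting those coordinates and applying (i) gives $y\succ^{\mathcal E}z$. ∎

Without independence, admissibility does not require lexicographic preferences.

**Corollary 2.** *Consider a rank-dependent extension whose weighting function $w$ is twice continuously differentiable on $(0,1)$. It is admissible if and only if $w$ is concave and its one-sided derivatives satisfy $w'(0)=\infty$ or $w'(1)=0$.*

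*Proof.* We first use the familiar link between the curvature of $w$ and quasi-concavity (see [15]). If $w$ is not concave, then $w''>0$ on an open interval $I$. For $k=3$, the function $U$ is strictly convex on the region where $y_1<y_1+y_2$ both lie in $I$. At any point of this region, $U$ has a strict local minimum along the tangent line to its level curve. So $U$ is not quasi-concave, and Theorem 2 rules out admissibility.

Now let $w$ be concave. On the relative interior of a face, each partial sum $y_1+\dots+y_h$ is constant or lies in $(0,1)$. Thus $U$ is concave and face-differentiable, and the extension is regular. With $\alpha=\sum_{h<\ell}d_{k,h}$ and $\beta=\sum_{h\ge\ell}d_{k,h}$, the gamble (1) satisfies
$$U(g(x))-U(e_\ell)=\alpha w(x)-\beta\big(1-w(1-Kx)\big).$$
This function of $x$ is concave and vanishes at $0$. Its right derivative there is $\alpha w'(0)-\beta Kw'(1)$, where $w'(0)\ge1\ge w'(1)\ge0$.

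If $w'(0)=\infty$ or $w'(1)=0$, the derivative is positive for every $K$, so long shots are accepted. Otherwise it is negative for large $K$, and then every $K$-gamble is rejected. Theorem 4 completes the proof. ∎

Finally, we show that for continuous utilities the impossibilities need both symmetry axioms. Neither concavity nor smoothness is assumed here.

**Theorem 5.** *Let $\mathcal E$ be a refinement of SD represented by a continuous function $U$ on each $\Delta_k$. For every $A$, there is an anonymous SDS, and there is also a neutral SDS, satisfying $\mathcal E$-efficiency and very strong $\mathcal E$-participation.*

*Proof.* Fix a countable set $I$ of labels. A *labelled profile* $J$ is a finite subset of $I$ with a weak order attached to each label. For $i\in J$, put $v_i(p)=U(y_i(p))-U(e_1)$. This is nonpositive, and it vanishes exactly when $p(E_i^1)=1$.

Let $\mathcal C$ be the space of bounded, continuous, nondecreasing functions $\mathbb R\to\mathbb R$ with the supremum metric. The product $\mathcal C^I$ is completely metrizable. For $\phi\in\mathcal C^I$, define
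$$G_J=\sum_{i\in J}\big(v_i+\phi_i\circ v_i\big).$$
For a labelled profile $J$, a label $i\in J$, and an integer $r\ge1$, let $F(J,i,r)$ be the set of $\phi$ for which some $p$ with $v_i(p)\le-1/r$ maximizes both $G_J$ and $G_{J-i}$. This set is closed because $\Delta(A)$ is compact.

We show that it has empty interior. Take $\phi\in F(J,i,r)$ with witness $p$, and let $c=v_i(p)<0$. Then $c$ is the maximum of $v_i$ over the maximizers of $G_{J-i}$. However we change $\phi_i$ within $\mathcal C$, every common maximizer must still have $v_i=c$, and therefore the same value of $G_J$ as $p$.

Given $\delta>0$, mix $p$ slightly with a top alternative of $i$. This gives a lottery $q$ with $v_i(q)>c$ and $G_{J-i}(q)>G_{J-i}(p)-\delta$. Add to $\phi_i$ the continuous function that rises linearly from $0$ at $c$ to $\delta$ at $v_i(q)$ and is constant on either side. Now $G_J(q)>G_J(p)$, so no common maximizer exists.

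There are countably many sets $F(J,i,r)$. By Baire's theorem, some $\phi$ lies in none of them. For this $\phi$, every maximizer of $G_J$ is $\mathcal E$-efficient. By Lemma 1, any selection of maximizers satisfies very strong $\mathcal E$-participation: adding $i$ cannot lower $v_i$, and it leaves $v_i$ unchanged only if $v_i=0$.

For an anonymous SDS, label the $n_t$ agents with weak order $t$ by $(t,1),\dots,(t,n_t)$. Select a maximizer that depends only on the set of labels. The abstention of any of these agents removes exactly the label $(t,n_t)$.

For a neutral SDS, label the agents by their names. Group the alternatives by the vector of class numbers that the agents assign to them, and order the groups lexicographically by these vectors. The function $G_J$ depends only on the probabilities of the groups. Select the lexicographically largest optimal vector of group probabilities, and divide each group's probability equally among its members. ∎

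## 7. Conclusions

We examined how the compatibility of efficiency and very strong participation depends on the way stochastic dominance is completed. For anonymous and neutral schemes on weak preferences, accepting long shots is necessary, and for regular extensions it is sufficient. The result also explains the role of DL. Among the complete, transitive, and independent refinements that ignore unused classes, it is the only admissible one, and it admits a polynomial-time rule.

Our characterization does not cover all complete refinements. For continuous utilities we proved that quasi-concavity is necessary, whereas the barrier rule uses concavity and face-differentiability. Is every refinement with continuous quasi-concave utilities that accepts long shots admissible? Theorem 5 also does not apply to UL, which is discontinuous. Are UL-efficiency and very strong UL-participation compatible when no symmetry is required?
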